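# Sharp Strategic Regret in Posted-Price Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller posts prices for $T$ rounds to a strategic buyer with a fixed valuation and a discount factor $\gamma$. Let $T_\gamma=1/(1-\gamma)$, $L=\log_2\log_2T$ and $\ell=L-\log_2\log_2L$. For a seller who knows only that $\gamma\le\gamma_0$, we give an algorithm with strategic regret $\ell+O\big(T_{\gamma_0}^2/(T_{\gamma_0}+\ell)+\log 2T_{\gamma_0}\big)$. Up to the logarithmic term, both the first term and the order of the second are optimal for long horizons. For fixed $\gamma_0$, this determines the minimax regret up to an additive constant. For a seller who knows $\gamma$, we determine the minimax regret for every $\gamma$ and $T$ up to an additive error $O(\log 2T_\gamma)$. Finally, we show that knowing only an upper bound on $\gamma$ forces a strictly larger leading constant when that bound is close to one. The algorithms are deterministic, and the lower bounds allow randomization.

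## 1 Introduction

A publisher who repeatedly sells advertising space to a single bidder is in effect posting prices. If he learns from her decisions, she may refuse a profitable offer in order to obtain better ones later. The seller therefore faces two costs. He must locate the buyer's valuation from binary answers, and he must make it worthwhile for her to reveal it.

Kleinberg and Leighton (2003) studied the first cost alone and proved that the regret against a truthful buyer is $\Theta(\log\log T)$. Amin et al. (2013) introduced strategic regret against a discounting buyer, with an upper bound $O(T_\gamma\sqrt T)$ and a lower bound $T_\gamma/12$ for long horizons. The main theorem of Mohri and Muñoz Medina (2014) gives regret $O(T_{\gamma_0}\log T\log\log T)$ when an upper bound $\gamma_0$ on the discount factor is known. Drutsa (2017) obtained $O(T_\gamma\log T_\gamma\log\log T)$, and Haghtalab et al. (2022) obtained $O(\log T+T_\gamma\log T_\gamma)$. Zuo (2026) showed that the regret is $\Theta(T_\gamma)$ if the seller may offer menus of fractional allocations, which are more powerful than posted prices.

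These results leave open how the two costs combine for posted prices. We answer this question beyond the order of magnitude. Under the information assumption of Mohri and Muñoz Medina, we obtain regret
$$\ell+O\Big(\frac{T_{\gamma_0}^2}{T_{\gamma_0}+\ell}+\log 2T_{\gamma_0}\Big)$$
(Section 3). Thus the joint cost can be smaller than the sum of the separate costs. When $\gamma$ is known, a second algorithm achieves an explicit value $\rho(\gamma,T)$ up to $O(\log 2T_\gamma)$ (Section 4). For $T\ge 4T_\gamma\log T_\gamma$, this value is $\Phi(T_\gamma,\ell)+O(1)$, where
$$\Phi(x,y)=\left(\int_0^\infty\frac{e^{-(y+\gamma_Ex)s}}{\Gamma(1+xs)}\,ds\right)^{-1}\tag{1}$$
and $\gamma_E$ is Euler's constant. We then prove a matching lower bound, and show that the value $\Phi$ cannot be attained from an upper bound on $\gamma$ alone (Section 5).

## 2 Setup

The horizon $T\ge16$ is known to both players. In round $t$ the seller names a price $p_t\in[0,1]$, and the buyer accepts it ($a_t=1$) or rejects it ($a_t=0$). The seller commits to his algorithm $\mathcal A$ in advance. The buyer has a private valuation $v\in[0,1]$ and a discount factor $\gamma\in(0,1)$. She plays a *best response*, that is, a strategy maximizing $\sum_t\gamma^{t-1}a_t(v-p_t)$. The strategic regret is
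$$\mathrm{Reg}(\mathcal A,v)=Tv-\sum_{t=1}^Ta_tp_t .$$
If $\mathcal A$ is randomized, the buyer sees the prices but not the seller's coins, and both quantities are taken in expectation. All our results hold however she chooses among her best responses.

Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute unless stated otherwise, and $\log$ is the natural logarithm. We write
$$H=\sum_{t=1}^T\gamma^{t-1},\qquad L=\log_2\log_2T,\qquad \ell=L-\log_2\log_2L .$$
Then $1\le H\le\min(T,T_\gamma)$ and $1\le L/2\le\ell\le L$. According to whether $\gamma^T\ge1/2$ or not,
$$T\le2H\quad\text{or}\quad T_\gamma\le2H.\tag{2}$$

Both algorithms use a variant of the repeated squaring schedule of Kleinberg and Leighton (2003). Given an integer $b\ge2$, let
$$N_i=4b^{2^{i-1}},\qquad \Pi_i=N_1\cdots N_i=4^ib^{2^i-1},$$
and let $n\ge0$ be the least integer with $b^{2^n}\ge T$.

**Lemma 1.** *We have $N_i/\Pi_{i-1}=4^{2-i}b$ and $T/\Pi_n\le b$. If $L\le zb^2$ with $z\ge1$, then $n\le\ell+2+\log_2z$.*

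*Proof.* The first two claims follow from the definitions. For the third, $\log_2L\le(2+\log_2z)\log_2b$, so $\log_2\log_2b\ge\log_2\log_2L-1-\log_2z$. Now use $n=\max(0,\lceil L-\log_2\log_2b\rceil)$. ∎

## 3 Search algorithms

In this section the seller knows only that $\gamma\le\gamma_0$. Put $\theta=T_{\gamma_0}$, so that $T_\gamma\le\theta$ and $\gamma^\theta\le1/e$.

A search with $\ell$ rejections loses $v\ell$ on those rounds. Within a budget of $\ell$, this leaves $(1-v)\ell$ for discouraging lies. We exploit this slack by searching downward from $1$, so that long runs of rejections occur only for valuations that can afford them.

The components are adapted from earlier work: penalty rounds (Mohri and Muñoz Medina, 2014), rounds at a safe price (Drutsa, 2017), delayed use of answers (Haghtalab et al., 2022), and bisection with overlapping intervals (as in Zuo, 2026). The seller maintains a nested sequence of intervals and offers prices in the closure of the current one.

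**Definition 1.** Let $(\alpha,\alpha+\delta]$ be the current interval. The procedure $\mathsf{Test}(p,m,\eta)$ offers $p$ for $m$ rounds and then $\alpha$ for $d=\lceil\theta\log(2\theta\delta/(m\eta))\rceil$ rounds. The test is *passed* if at least $m/2$ of the offers at $p$ are accepted. Later prices depend on these $m+d$ answers only through this outcome.

The logarithm will be positive in every use of the procedure.

**Lemma 2.** *Suppose that $v\in(\alpha,\alpha+\delta]$. The buyer accepts all the offers at $\alpha$. She accepts all the offers at $p$ if $v\ge p+\eta$, and rejects all of them if $v\le p-\eta$.*

*Proof.* Answers at $\alpha$ have no effect on prices, which gives the first claim. Let $|v-p|\ge\eta$. Untruthful answers at $p$ strictly lower her surplus if they leave the outcome unchanged, or if the game ends during the test.

Otherwise, suppose the test starts in round $t$. Changing its outcome takes at least $m/2$ untruthful answers, which cost at least $\frac12m\eta\gamma^{t+m-2}$. All later prices are at least $\alpha$, and she can always secure zero surplus after the test. Her gain is thus at most $\delta\theta\gamma^{t+m+d-1}\le\frac12m\eta\gamma^{t+m-1}$, which is less than the cost. ∎

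For $0<\Delta\le1$, the procedure $\mathsf{Search}(\Delta)$ starts from $(1-\Delta,1]$ and has three stages.

1. For each $j\ge0$ with $\theta(3/4)^j>1$, the current interval has length $\delta_j=\Delta(3/4)^j$. Test its midpoint with $m_j=\lceil\theta(3/4)^j\rceil$ and $\eta=\delta_j/4$. Keep the upper three quarters if the test is passed, and the lower three quarters otherwise.
2. Take the schedule with $b=2\lceil\Delta^{-1/2}\rceil$. In phase $i=1,\dots,n$, let $(\alpha,\alpha+\delta]$ be the current interval and let $\eta=\delta/(3N_i)$. Run $\mathsf{Test}(\alpha+r\eta,1,\eta)$ for $r=1,2,\dots$, stopping at the first failure or at $r=3N_i$. For the last $r$, intersect the current interval with $(\alpha+(r-2)\eta,\alpha+(r+1)\eta]$.
3. Offer the left endpoint in all remaining rounds.

**Proposition 1.** *There is an absolute constant $c_1$ such that, for $v\in(1-\Delta,1]$, the regret incurred during $\mathsf{Search}(\Delta)$ is at most*
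$$v\ell+\log_2(1+\ell\Delta)+\frac{32\theta(1-v)}{\Delta}+c_1(\theta\Delta+\log2\theta).$$

*Proof.* By Lemma 2 and induction, every interval contains $v$. An accepted offer therefore loses at most the length of the current interval.

In stage 1, step $j$ lasts $O(\theta(j+1))$ rounds, so accepted offers lose $O(\theta\Delta)$ in total. Suppose the first rejection occurs in step $j$. Lemma 2 gives $v<1-\delta_j/4$. The number of rejections in this stage is then at most
$$\sum_{i\ge j}2\theta(3/4)^i=8\theta\delta_j/\Delta\le32\theta(1-v)/\Delta .$$

Each phase of stage 2 has at most one rejection. Since $L\le(1+\ell\Delta)b^2$, Lemma 1 bounds their total cost by $v\ell+2+\log_2(1+\ell\Delta)$. In phase $i$ the interval has length at most $\Delta/(\theta\Pi_{i-1})$, and there are $O(N_i\theta\log(6\theta N_i))$ rounds. Accepted offers in this stage lose
$$O\Big(\Delta b\sum_{i\ge1}4^{-i}(\log2\theta+2^i\log b)\Big)=O(\log2\theta),$$
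because $b\le4\Delta^{-1/2}$. In stage 3 all offers are accepted, and the loss is at most $T\Delta/\Pi_n\le b\Delta\le4$. ∎

We can now define the *descending search* algorithm $\mathsf{DS}$. Let $A=80+8c_1$ and $\Delta_j=2^jA\theta/\ell$. Starting from $j=0$, it proceeds as follows.

- If $\Delta_j\ge1$, run $\mathsf{Search}(1)$.
- Otherwise, make one *opening offer* at $1-\Delta_j/2$. If it is accepted, run $\mathsf{Search}(\Delta_j)$. If it is rejected, offer price $1$ for $\lceil3\theta\rceil$ rounds, ignore the answers, and move to $j+1$.

**Lemma 3.** *If the opening offer at level $j$ is accepted, then $v>1-\Delta_j$. If it is rejected, then $v<1-\Delta_j/4$.*

*Proof.* If $v\le1-\Delta_j$, accepting gives negative surplus now and no positive surplus later. This proves the first claim.

Suppose $v\ge1-\Delta_j/4$, and normalize the weight of the current round to $1$. If the game would end during the rounds at price $1$, accepting is strictly better than rejecting. Otherwise, accepting the opening offer and the next $\lceil\theta\rceil$ offers yields at least
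$$\tfrac14(1-1/e)\Delta_jT_\gamma>0.15\,\Delta_jT_\gamma.$$
If she rejects and enters the search at level $j+i$, she earns nothing for at least $3\theta i$ rounds and at most $2^i\Delta_j$ per round afterwards. This yields at most $(2e^{-3})^i\Delta_jT_\gamma<0.1\,\Delta_jT_\gamma$. Hence she accepts. ∎

**Theorem 1.** *Let $0<\gamma\le\gamma_0<1$ and $\theta=T_{\gamma_0}$. For every $v\in[0,1]$,*
$$\mathrm{Reg}(\mathsf{DS},v)\le\ell+O\Big(\frac{\theta^2}{\theta+\ell}+\log2\theta\Big).$$

*Proof.* We may assume $v>0$. If $\ell\le A\theta$, the algorithm is $\mathsf{Search}(1)$. Proposition 1 then gives $\ell+O(\theta)$, which is the claim in this case.

Assume $\ell>A\theta$. Let $j$ be the number of rejected opening offers, $\Delta=\min(1,\Delta_j)$ and $E=\ell(1-v)/A$. If $j\ge1$, Lemma 3 gives $\Delta_j\le8(1-v)$. In all cases, therefore,
$$j\theta\le8E,\qquad A\theta/\ell\le\Delta\le A\theta/\ell+8(1-v).$$
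The rounds before the search lose at most $5\theta j+1\le40E+1$. By Lemma 3, Proposition 1 applies to the search. Its terms satisfy
$$\log_2(1+\ell\Delta)\le8E+\log_2(2A\theta),\qquad \frac{32\theta(1-v)}\Delta\le32E,\qquad \theta\Delta\le\frac{A\theta^2}\ell+8E .$$
The total is at most $v\ell+(80+8c_1)E+O(\theta^2/\ell+\log2\theta)$. The first two terms sum to $\ell$. ∎

Theorem 1 uses the same information as the $O(\theta\log T\log\log T)$ bound of Mohri and Muñoz Medina. Whenever $\theta=o(\log\log T)$, it gives regret at most $(1+o(1))\log_2\log_2T$. In Drutsa's bound, the coefficient of $\log\log T$ is of order $\theta\log\theta$.

## 4 An asymptotically optimal algorithm

We now assume that $\gamma$ is known. For real $s\in[0,T]$, let
$$G(s)=\frac{\gamma^s-\gamma^T}{1-\gamma}.$$
For integer $s$, this is the total weight of the rounds after round $s$. Let $g\colon[0,H]\to[0,T]$ be the inverse of $G$, extended by $0$ beyond $H$, and let $k=\ell+g$.

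Informally, a buyer who takes a discounted quantity $u$ must skip at least $g(u)$ rounds, and locating her valuation takes about $\ell$ more rejections. Below, convolutions are taken on $[0,\infty)$, so that $(k*\nu)(x)=\int_{[0,x]}k(x-y)\,\nu(dy)$.

**Definition 2.** Let $f=-g'/(T+\ell)$ on $[0,H]$, and let
$$\nu=\frac1{T+\ell}\sum_{i\ge0}f^{*i},$$
where $f^{*0}$ is the unit mass at $0$. Set $M(x)=\nu([0,x])$ and $\rho=\rho(\gamma,T)=1/M(H)$.

The measure $\nu$ is a multiple of a renewal measure (Feller, 1971). The following properties are proved in the Appendix.

**Lemma 4.** *We have $k*\nu=1$ on $[0,H]$ and $\max(\ell,H/4)\le\rho\le\ell+H$. Moreover, $M(G(s))-M(G(s+1))\le1/\rho^2$ for $s=0,\dots,T-1$.*

Let $\varphi=\rho M$ on $[0,H]$, and let $\varphi=0$ on the negative axis. By Fubini's theorem and Lemma 4,
$$\int_0^T\big[\varphi(x)-\varphi(x-G(t))\big]\,dt=\rho\,(g*\nu)(x)=\rho-\ell\varphi(x)\qquad(0\le x\le H).\tag{3}$$

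Our algorithm charges a convex tariff for the discounted quantity purchased. Implementing a mechanism by a tariff is a standard idea, and Vanunts and Drutsa (2018) analyzed this game through discounted quantities. Identity (3) suggests using $\varphi$ as the marginal price. The difficulty is to approximate $\varphi$ using only answer sequences with very few late rejections.

Take the schedule with $b=2\lceil\ell/H\rceil$, and let $D=\min(T,\lceil T_\gamma\log2T_\gamma\rceil)$. By (2), $D=O(H\log2H)$. For every round $t$,
$$\sum_{t+D\le t'\le T}\gamma^{t'-1}\le\tfrac12\gamma^{t-1}.\tag{4}$$

**Definition 3.** An *index* is a tuple $(s,j_1,\dots,j_n)$ of integers with $0\le s<T$ and $1\le j_i\le N_i$. Its *mass* is $[\varphi(G(s))-\varphi(G(s+1))]/\Pi_n$. Put $r_0=s+1$ and $r_i=r_{i-1}+j_iD$. The *plan* of the index is the answer sequence that rejects in rounds $1,\dots,s$ and in those rounds $r_1,\dots,r_n$ that are smaller than $T$. It accepts in all other rounds. Its *quantity* is $X=\sum_t\gamma^{t-1}a_t$.

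For $y\in[0,H]$, let $\psi(y)$ be $\varphi(0)$ plus the total mass of the indices with quantity at most $y$. By (4), an index beginning with $s$ has quantity in $(G(s+1),G(s)]$. Thus $\psi=\varphi$ at $G(0),\dots,G(T)$, and Lemma 4 gives $\psi\ge\varphi-1/\rho$.

Let $Y_t=\sum_{t'\le t}\gamma^{t'-1}a_{t'}$. The algorithm $\mathsf{Tariff}$ offers
$$p_t=\gamma^{1-t}\int_{Y_{t-1}}^{Y_{t-1}+\gamma^{t-1}}\psi(y)\,dy ,$$
with one exception. If accepting in round $T$ would complete a plan, then $p_T$ is reduced by the rebate $\varphi(0)=\rho/(T+\ell)$. All prices lie in $[0,1]$.

**Lemma 5.** *If $v>\varphi(0)$, every best response to $\mathsf{Tariff}$ is a plan, and its quantity $X$ satisfies $v\le\psi(X)$.*

*Proof.* An answer sequence of quantity $y$ earns $\int_0^y(v-\psi)$, plus $\gamma^{T-1}\varphi(0)$ if it is a plan. The integral is concave and piecewise linear in $y$, with breakpoints only at plan quantities. It increases up to the smallest plan quantity and does not increase after the largest. Its maximum is therefore attained at a plan quantity.

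Because of the rebate, every best response is a plan attaining this maximum. If $X<H$, the right derivative $v-\psi(X)$ is nonpositive. If $X=H$, then $\psi(X)=1$. ∎

**Theorem 2.** *For every $\gamma\in(0,1)$ and $v\in[0,1]$,*
$$\mathrm{Reg}(\mathsf{Tariff},v)\le\rho+O(\log2H).$$

*Proof.* If $v\le\varphi(0)$, the regret is at most $Tv\le\rho$. Otherwise, fix an index $(s,j_1,\dots,j_n)$ of the buyer's plan and put $x=G(s)$. Then $v\le\psi(X)\le\varphi(x)$. The rebate costs at most $1$. Apart from it, $p_t\ge\psi(Y_{t-1})$. We split the rounds into three groups.

*Rounds $t\le s+D$.* For $t\le s$ we have $x-G(t-1)<0$, so the loss is at most $\varphi(x)-\varphi(x-G(t-1))$. For $s<t\le s+D$, the offer is accepted and $Y_{t-1}=x-G(t-1)$. The loss is then at most the same expression plus $1/\rho$. The integrand in (3) is nonincreasing and lies in $[0,1]$. Hence these rounds lose at most
$$\rho-\ell\varphi(x)+1+D/\rho .$$

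*Later rejections.* Since $L\le Hb^2$, Lemma 1 bounds their cost by $n\varphi(x)\le\ell\varphi(x)+2+\log_2H$.

*Later acceptances.* An accepted round $t>s+D$ loses at most $\psi(X)-\psi(Y_{t-1})$. This is the mass of the indices with quantity $X'\in(Y_{t-1},X]$. By (4), $Y_{t-1}\ge G(s)-\gamma^s/2>G(s+1)$, so all such indices begin with $s$.

We claim that their plans agree with the buyer's plan through round $t-D$. Plans beginning with the same $s$ can differ only in rounds congruent to $s+1$ modulo $D$. A first difference in round $r\le t-D$ would give, by (4),
$$|X-X'|\ge\tfrac12\gamma^{r-1}\ge G(t-1)\ge X-Y_{t-1},$$
which is impossible.

Consequently, if $t\ge r_i+D$, all these indices begin with $(s,j_1,\dots,j_i)$, and their total mass is at most $1/(\rho\Pi_i)$. The later acceptances thus lose at most
$$\sum_{i=1}^n\frac{N_iD}{\rho\Pi_{i-1}}+\frac T{\rho\Pi_n}\le\frac{7bD}\rho .$$

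Lemma 4 gives $b/\rho\le10/H$. Adding the three bounds and using $D=O(H\log2H)$ completes the proof. ∎

The next proposition, proved in the Appendix, evaluates $\rho$. Let $\kappa=\Phi(1,0)$; numerically, $\kappa\approx0.80$.

**Proposition 2.** *If $T\ge4T_\gamma\log T_\gamma$, then $\rho=\Phi(T_\gamma,\ell)+O(1)$. For $x,y>0$,*
$$\Phi(x,y)-y=\Theta\Big(\frac{x^2}{x+y}\Big),\qquad\Phi(x,y)=\kappa x+O(y).$$
*For $x\le y$, we have $\Phi(x,y)=y+\frac{\pi^2x^2}{6y}+O(x^3/y^2)$.*

At the other extreme, as $\gamma\to1$ with $T$ fixed, Definition 2 gives $\rho\to(T+\ell)e^{-T/(T+\ell)}=T/e+O(\ell)$. This agrees with the minimax regret $1/e$ for a single sale found by Bergemann and Schlag (2008).

## 5 Lower bound

The lower bound of Kleinberg and Leighton concerns truthful buyers. A strategic buyer can be induced to overpay, or to send information through the timing of her rejections, so a separate argument is needed. We first show that overpayment is limited, then count late rejections, and finally combine the count with her incentives.

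Throughout, $\mathcal A$ may be randomized. We fix a best response for each valuation and write $\mathrm{Reg}(v)=\mathrm{Reg}(\mathcal A,v)$.

**Lemma 6.** *For every $v$,*
$$v\,\mathbb E\sum_t(1-a_t)\le\mathrm{Reg}(v)\qquad\text{and}\qquad\mathbb E\sum_ta_t|v-p_t|\le3T_\gamma\mathrm{Reg}(v).$$

*Proof.* Let $z_t=a_t(v-p_t)$. Let $W_t$ be the conditional expectation of $\sum_{s>t}\gamma^{s-t-1}z_s$ given the buyer's information through round $t$. Almost surely, $W_t\ge0$ and $z_t+\gamma W_t\ge0$. Otherwise she would gain by rejecting everything from round $t+1$, respectively round $t$, on the event where the inequality fails.

Summing $\mathbb Ez_t=\mathbb EW_{t-1}-\gamma\mathbb EW_t$ and using $W_T=0$ gives
$$\sum_t\mathbb Ez_t\ge(1-\gamma)\sum_t\mathbb EW_t\ge0.$$
Both claims now follow from $\mathrm{Reg}(v)=v\,\mathbb E\sum_t(1-a_t)+\sum_t\mathbb Ez_t$ and $|z_t|\le z_t+2W_t$. ∎

We work on a grid $v_j=j/J$, $0\le j\le J$.

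**Proposition 3.** *Suppose that $\mathrm{Reg}(v)\le\rho$ for all $v$. Let $0\le t_0<T$ be an integer, let $K=24\cdot2^{t_0}\rho^2T_\gamma L^2$, and let $J\ge2^{T+2}\rho L$. For all but at most $J/\rho$ grid points, the expected number of rejections after round $t_0$ is at least $L-\log_2\log_2K-9$.*

*Proof.* Let $w(\tau)=4\tau\log_2^2(2\tau)$. Grouping terms into dyadic blocks gives $\sum_{\tau\ge1}1/w(\tau)\le1/2$. Put $B=3\rho T_\gamma L$ and $Z=\sum_ta_t|v-p_t|$. By Lemma 6, $\Pr(Z>B)\le1/L$ for every valuation.

Fix all random coins. For a given valuation, let $\tau_1<\dots<\tau_N$ be the rejection times after $t_0$. Put $\tau_0=t_0$, $\tau_{N+1}=T+1$ and $Q_i=Kw(\tau_1)\cdots w(\tau_i)$. Call the valuation *exceptional* if $Z\le B$ and $\tau_{i+1}-\tau_i-1\ge Q_i$ for some $0\le i\le N$.

The first $t_0$ answers and the times $\tau_1,\dots,\tau_i$ determine the prices along a run of acceptances following $\tau_i$. An exceptional valuation lies within $B/Q_i$ of the mean of the first $\lceil Q_i\rceil$ of these prices. The exceptional valuations are therefore covered by at most $2^{T+1}$ intervals, of total length at most
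$$\frac{2^{t_0+1}B}K\sum_{i\ge0}\Big(\sum_\tau\frac1{w(\tau)}\Big)^i\le\frac1{2\rho L}.$$
These intervals contain at most $J/(\rho L)$ grid points. Averaging over the coins, at most $J/\rho$ grid points are exceptional with probability greater than $1/L$.

Consider any other grid point. With probability at least $1-2/L$, it has $Z\le B$ and is not exceptional. On this event $\tau_{i+1}\le2Q_i$ for all $0\le i\le N$, since $\tau_i+1\le Q_i$. The numbers $q_i=\log_2Q_i\ge1$ then satisfy
$$q_{i+1}\le2q_i+3+2\log_2(q_i+2)\le2(\sqrt{q_i}+2)^2 .$$
It follows that
$$2^{-N/2}\sqrt{q_N}\le\sqrt{q_0}+2\sum_{i\ge0}2^{-i/2}\le8\sqrt{q_0}.$$
Since $T\le2Q_N$, we obtain $\log_2T\le2^{N+7}\log_2K$, that is, $N\ge L-\log_2\log_2K-7$. Taking expectations loses at most $2$ more. ∎

We next use the buyer's option to imitate another valuation and then stop buying. These are the incentive and participation constraints formulated by Zuo (2026), who also uses the fact that deferring payments benefits the seller.

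For valuation $v_j$, define
$$x_t^j=\mathbb Ea_t,\qquad Y^j_t=\sum_{s\le t}\gamma^{s-1}x^j_s,\qquad P^j_t=\sum_{s\le t}\gamma^{s-1}\mathbb E[a_sp_s].$$
Let $X_j=Y^j_T$ and $U_j=v_jX_j-P^j_T$. Let $C(y)=\max_i(v_iy-U_i)$, and let $C'$ be its left derivative. Valuation $v_i$ can imitate $v_j$ for $t$ rounds and then reject everything. Hence
$$P_t^j\ge C(Y_t^j).\tag{5}$$
Equality holds at $t=T$, and also at $t=0$ because $U_0=0$. In particular, $v_j$ is a subgradient of $C$ at $X_j$, so $X_0\le\dots\le X_J$.

For $i<j$, put $y^{ij}_t=1-x^j_t\,\mathbf 1\{Y^j_{t-1}>X_i\}$ and $S_{ij}=\sum_ty^{ij}_t$.

**Lemma 7.** *For every $j$,*
$$\mathrm{Reg}(v_j)\ge\sum_t\big(v_j-x^j_tC'(Y^j_t)\big)+(1-\gamma)\sum_{t<T}\gamma^{-t}\big(P^j_t-C(Y^j_t)\big)\ge\frac1J\sum_{i<j}S_{ij}-1.\tag{6}$$
*For $i<j$ and every integer $0\le t_0\le T$,*
$$S_{ij}\ge g\big(X_j-X_i+G(t_0)\big)+\sum_{t>t_0}(1-x^j_t).\tag{7}$$
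*In particular, $S_{ij}\ge g(X_j-X_i)$.*

*Proof.* We drop the superscripts. The expected revenue is $\sum_t\gamma^{1-t}(P_t-P_{t-1})$. By summation by parts, it equals
$$\sum_t\gamma^{1-t}\big(C(Y_t)-C(Y_{t-1})\big)-(1-\gamma)\sum_{t<T}\gamma^{-t}\big(P_t-C(Y_t)\big).$$
Convexity of $C$ gives the first inequality in (6).

We have $C'(y)\le v_i$ whenever $y\le X_i$, so $C'(Y_t)\le\frac1J\#\{i<j:X_i<Y_t\}$. For each $i$, the indicators of $Y_t>X_i$ and $Y_{t-1}>X_i$ differ in at most one round. Together with (5), this gives the second inequality.

For (7), note that $\sum_t\gamma^{t-1}(1-y_t)\le X_j-X_i$. Let $\tilde y_t=y_t\mathbf 1\{t\le t_0\}$ and $\tilde S=\sum_t\tilde y_t$. Then
$$G(\tilde S)\le\sum_t\gamma^{t-1}(1-\tilde y_t)\le X_j-X_i+G(t_0).$$
To see the first inequality, move the mass of $\tilde y$ to the earliest rounds. This can only decrease the middle sum, and turns it into the linear interpolation of the convex function $G$ at $\tilde S$. Now apply $g$, and use $y_t\ge1-x_t$ for $t>t_0$. The last claim is the case $t_0=T$. ∎

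**Theorem 3.** *For every $\gamma\in(0,1)$ and every randomized algorithm $\mathcal A$, some $v\in[0,1]$ satisfies*
$$\mathrm{Reg}(\mathcal A,v)\ge\rho-O(\log2H).$$

*Proof.* We may assume that $\mathrm{Reg}(v)\le\rho$ for all $v$. Take $J$ as in Proposition 3.

*Case $\ell>H^2$.* Here $T\ge8L>8H^2$. By (2), $T_\gamma\le2H$, and so $T\ge4T_\gamma\log T_\gamma$. Proposition 2 gives $\rho=\ell+O(1)$. Apply Proposition 3 with $t_0=0$, so that $K=L^{O(1)}$. More than $J/\rho$ grid points satisfy $v\ge1-1/\rho$. One of them therefore has at least $\ell-O(1)$ expected rejections. Since $\rho\ge\ell$, Lemma 6 shows that its regret is at least $\ell-O(1)$.

*Case $\ell\le H^2$.* Now $\rho\le2H^2$ and $L\le2H^2$. Let $t_0=\lceil4H^4\rceil$. We claim that, for all but at most $J/\rho$ values of $j$,
$$S_{ij}\ge(1-1/\rho)\,k(X_j-X_i)-O(\log2H)\qquad\text{for all }i<j.\tag{8}$$
If $T\le t_0$, then $\ell=O(\log2H)$, and (8) follows from $S_{ij}\ge g(X_j-X_i)$.

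If $T>t_0$, then $T_\gamma\le2H$ by (2), and $T_\gamma\gamma^{t_0/2}\le1$. Outside the excluded values of $j$, Proposition 3 gives $\sum_{t>t_0}(1-x_t^j)\ge\ell-O(\log2H)$. Put $s=g(X_j-X_i)$.

- If $s>t_0/2$, then $s\ge\ell\rho$. Hence $S_{ij}\ge s\ge(1-1/\rho)(s+\ell)$.
- If $s\le t_0/2$, the first term of (7) is at least $s-1$. This is trivial for $s<1$. For $s\ge1$, it follows from $G(s-1)-G(s)=\gamma^{s-1}\ge T_\gamma\gamma^{t_0}\ge G(t_0)$. Hence $S_{ij}\ge s+\ell-O(\log2H)$.

This proves the claim. Call the values of $j$ that were not excluded *good*, and set
$$\mu=\frac1J\sum_{j\text{ good}}\delta_{X_j},\qquad V=\max_{j\text{ good}}\frac1J\sum_{i<j}k(X_j-X_i).$$
For $x\in[0,H]$, consider the largest good $j$ with $X_j\le x$, if there is one. Since $k$ is decreasing and $k(0)\le J$, we get $(k*\mu)(x)\le V+1$. By Lemma 4,
$$1-1/\rho\le\mu([0,H])=(k*\mu*\nu)(H)\le(V+1)/\rho .$$
Thus $V\ge\rho-2$. Applying (6) and (8) to a good $j$ attaining $V$ finishes the proof. ∎

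Let $R(\gamma,T)$ be the minimax regret when $\gamma$ is known. Let $R_\le(\gamma_0,T)$ be the minimax regret when the worst case also ranges over $\gamma\le\gamma_0$. Theorems 1–3 and Proposition 2 give the following, for deterministic and randomized algorithms alike.

**Corollary 1.** *For all $\gamma\in(0,1)$ and $T\ge16$,*
$$R(\gamma,T)=\rho(\gamma,T)+O(\log2H).$$
*In particular, $R/\rho\to1$ as $T\to\infty$, uniformly in $\gamma$. Moreover, there are absolute constants $c,c'>0$ such that, for $\theta=T_{\gamma_0}$ and $T\ge\max(16,4\theta\log\theta)$,*
$$\frac{c\,\theta^2}{\theta+\ell}-c'\log2\theta\le R_\le(\gamma_0,T)-\ell\le\frac{c'\theta^2}{\theta+\ell}+c'\log2\theta .$$

For a fixed discount factor or upper bound, both minimax regrets therefore equal
$$\log_2\log_2T-\log_2\log_2\log_2\log_2T$$
up to a term bounded in $T$. If instead $\theta=\ell^{3/4}$, the regret exceeds $\ell$ by $\Theta(\sqrt\ell)$, which is much less than $\theta$.

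When $\theta$ is much larger than $\ell$ and $T\ge4\theta\log\theta$, we have $R(\gamma_0,T)=(\kappa+o(1))\theta$. One might expect the most patient buyer to be the worst case, so that $R_\le$ would have the same constant. Our last result, proved in the Appendix, shows otherwise.

**Theorem 4.** *There are absolute constants $c>0$ and $\theta_0$ such that, whenever $\theta=T_{\gamma_0}\ge\theta_0$ and $T\ge4\theta\log\theta$, every randomized algorithm has regret at least $(\kappa+c)\theta$ for some $v\in[0,1]$ and some $\gamma\in\{\gamma_0,\gamma_0^2\}$.*

## 6 Conclusion

With a known discount factor, the minimax regret of posted prices is $\rho(\gamma,T)$ up to an error logarithmic in the discounted horizon. With only an upper bound on the discount factor, the search cost is still $\ell$, and for long horizons the excess is of order $\theta^2/(\theta+\ell)$ up to a logarithmic term. We have not determined the best constant in this excess. Both algorithms also use the horizon $T$ and rely on exact optimization by the buyer. Whether equally sharp bounds hold without these assumptions is a question we leave open.

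## 7 Appendix

Put $\lambda=1/\log(1/\gamma)$ and $\varepsilon=T_\gamma\gamma^T$. Then $T_\gamma-1\le\lambda\le T_\gamma$, $T_\gamma=H+\varepsilon$, and
$$g(u)=\lambda\log\frac{T_\gamma}{u+\varepsilon}\qquad(0\le u\le H).$$

*Proof of Lemma 4.* Let $F_i(x)$ be the mass of $f^{*i}$ on $[0,x]$. The total mass of $f$ is $T/(T+\ell)<1$, and $k=(T+\ell)(1-F_1)$. Hence $k*\nu=\sum_i(F_i-F_{i+1})=1$.

Since $k\ge\ell$, this identity gives $\rho\ge\ell$. Next, $G(s)\ge H-\lceil s\rceil$, so $k(u)\ge1+g(u)\ge H-u$. Evaluating the identity at $H/2$ and at $H$ shows that each half of $[0,H]$ has $\nu$-mass at most $2/H$. Thus $\rho\ge H/4$. Integrating the identity and using $G(t)\le\gamma^tH$ at integers $t$ gives
$$H\le M(H)\Big(\ell H+\int_0^TG\Big)\le M(H)(\ell H+H^2).$$
Thus $\rho\le\ell+H$.

The function $uf(u)$ is increasing on $[0,H]$. By symmetry of the convolution, for $i\ge1$ and $0<x\le H$,
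$$xf^{*i}(x)=i\int_{[0,x]}(x-y)f(x-y)\,f^{*(i-1)}(dy)\le i\,xf(x)F_{i-1}(x).$$
Also $\sum_{i\ge1}iF_{i-1}=\sum_{i,j\ge0}F_{i+j}\le(\sum_iF_i)^2$. Therefore
$$M'(x)\le|g'(x)|M(x)^2\le|g'(x)|/\rho^2.$$
Integrating over $[G(s+1),G(s)]$ proves the last claim. ∎

*Proof of Proposition 2.* By the Weierstrass product,
$$h(t):=\frac{e^{-\gamma_Et}}{\Gamma(1+t)}=\prod_{j\ge1}(1+t/j)e^{-t/j},$$
and $1/\Phi(x,y)=\int_0^\infty e^{-ys}h(xs)\,ds$. Both $h$ and $h'$ are bounded and decay faster than exponentially. Thus $\Phi$ is positive and continuously differentiable on the closed quadrant minus the origin. It is homogeneous of degree one, hence Lipschitz. This gives $\Phi(x,y)=\kappa x+O(y)$.

The expansion for $x\le y$ follows from $h(t)=1-\pi^2t^2/12+O(t^3)$. Since $h(t)<1$ for $t>0$, the ratio $(\Phi(x,y)-y)(x+y)/x^2$ is positive and continuous on the segment $x+y=1$, $0<x\le1$. It tends to $\pi^2/6$ as $x\to0$. Homogeneity now gives the $\Theta$ estimate.

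To evaluate $\rho$, we use the classical inversion of a logarithmic kernel by Volterra's function. Let $k_\infty(u)=\ell+\lambda\log(T_\gamma/u)$, and let $\nu_\infty$ be the measure with distribution function
$$M_\infty(x)=\int_0^\infty(x/T_\gamma)^{\lambda s}e^{-\ell s}h(\lambda s)\,ds .$$
It has a positive continuous density on $(0,\infty)$. With $\Lambda(z)=\ell+\lambda(\gamma_E+\log(T_\gamma z))$, the Laplace transforms of $k_\infty$ and $\nu_\infty$ are $\Lambda(z)/z$ and $1/\Lambda(z)$ for large $z$. Their convolution is continuous on $(0,\infty)$, so
$$k_\infty*\nu_\infty=1\quad\text{on }(0,\infty).\tag{9}$$

Consequently, $M-M_\infty=\nu*\nu_\infty*(k_\infty-k)$ on $(0,H]$. On this interval,
$$0\le k_\infty(u)-k(u)=\lambda\log(1+\varepsilon/u)\le\lambda\sqrt{\varepsilon/u}.$$
Hence $M\ge M_\infty$. The hypothesis gives $T_\gamma^2\gamma^{T/2}\le1$, so
$$\int_0^H(M-M_\infty)\le2\lambda\sqrt{\varepsilon H}/\rho^2\le2/\rho^2 .$$
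Some $x\in[H-1,H]$ therefore has $M(x)-M_\infty(x)\le2/\rho^2$. Lemma 4 gives $M(H)-M(x)\le1/\rho^2$. Writing $\rho_\infty=1/M_\infty(H)$, we conclude that
$$0\le1/\rho-1/\rho_\infty\le3/\rho^2.$$

Finally, $\rho_\infty=\Phi(\lambda,\ell+\lambda\log(T_\gamma/H))$ and $0\le\lambda\log(T_\gamma/H)\le T_\gamma\varepsilon\le1$. The Lipschitz property yields $\rho_\infty=\Phi(T_\gamma,\ell)+O(1)$. This is $O(\rho)$, by Lemma 4 and $T_\gamma\le H+1$. Hence $0\le\rho_\infty-\rho\le3\rho_\infty/\rho=O(1)$. ∎

### 7.1 Lower bound for an uncertain discount factor

*Proof of Theorem 4.* Suppose the theorem fails. Then there is a sequence of instances with $\theta\to\infty$ and $T/\theta\to\infty$, and of algorithms whose regret is at most $(\kappa+o(1))\theta$ for all valuations and both discount factors. Define $X_j$ and $C$ as in Section 5, for $\gamma=\gamma_0$ and $J\ge T$. We pass to subsequences as needed.

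Let $k_0(u)=\log(1/u)$, and let $\nu_0$ have distribution function $M_0(x)=\int_0^\infty x^sh(s)\,ds$. The computation leading to (9) gives $k_0*\nu_0=1$ on $(0,\infty)$. The function $\varphi_0=\kappa M_0$ increases strictly and continuously from $0$ to $1$ on $[0,1]$. Put $C_0(y)=\int_0^y\varphi_0$.

*Step 1: the limiting tariff is $C_0$.* By Lemma 7 and the monotonicity of $g$, every $x\in[0,H]$ satisfies
$$\frac1J\sum_{i:\,X_i\le x}g(x-X_i)\le\max_j\mathrm{Reg}(v_j)+2\le(\kappa+o(1))\theta .$$
Let $\mu$ be a weak limit of $\frac1J\sum_{i<J}\delta_{X_i/\theta}$. We have $H/\theta\to1$, and $g(\theta u)/\theta\to k_0(u)$ locally uniformly on $(0,1]$. The displayed bound shows that an open interval of length $\eta<1$ has $\mu$-mass at most $\kappa/\log(1/\eta)$, so $\mu$ has no atoms. It also gives $k_0*\mu\le\kappa$ on $(0,1)$. Therefore
$$1=(k_0*\mu*\nu_0)(1)\le\kappa M_0(1)=1.$$
Since $\nu_0$ has a positive density, $k_0*\mu=\kappa$ almost everywhere on $(0,1)$. Convolving with $\nu_0$ gives $\mu([0,x])=\varphi_0(x)$.

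The slope $C'(y)$ is within $1/J$ of $\frac1J\#\{i<J:X_i<y\}$. Thus $C'(\theta y)\to\varphi_0(y)$ and $C(\theta y)/\theta\to C_0(y)$, uniformly on $[0,1]$.

For any sequence of buyer strategies, let $x(s)$ and $q(s)$ be weak-$*$ limits in $L^\infty(0,\infty)$ of the expected allocation and payment in round $\lceil\theta s\rceil$. After division by $\theta$, the cumulative $\gamma_0$-discounted quantity and payment converge locally uniformly to
$$Y(s)=\int_0^se^{-t}x(t)\,dt,\qquad P(s)=\int_0^se^{-t}q(t)\,dt .$$
The argument for (5) applies to every strategy, so $P\ge C_0(Y)$. Also $Y(s)\le1-e^{-s}$.

*Step 2: the buyer with $v=1$ and discount $\gamma_0$ always buys at the tariff.* Apply the first inequality of (6) to $v_J=1$, bounding $C'(Y_t)$ by $C'(H-G(t))$. All terms are nonnegative, so we may pass to the limit on bounded time intervals and then let the interval grow. This gives
$$\kappa\ge\int_0^\infty\big(1-x(s)\varphi_0(1-e^{-s})\big)\,ds+\int_0^\infty e^s\big(P(s)-C_0(Y(s))\big)\,ds .$$
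By Fubini's theorem,
$$\int_0^\infty\big(1-\varphi_0(1-e^{-s})\big)\,ds=\kappa\,(k_0*\nu_0)(1)=\kappa.$$
Hence her strategy has $x=1$ almost everywhere and $P=C_0(Y)$.

*Step 3: a less patient buyer stops buying.* Consider $v=1/2$ and discount $\gamma_0^2$. For any sequence of strategies, her surplus divided by $\theta$ tends to
$$\int_0^\infty e^{-2s}\big(x(s)/2-q(s)\big)\,ds=\int_0^\infty e^{-s}\big(Y(s)/2-P(s)\big)\,ds .$$
The strictly concave function $u(y)=y/2-C_0(y)$ has a unique maximizer $y^*\in(0,1)$. For every $s$,
$$Y(s)/2-P(s)\le u(Y(s))\le u\big(\min(y^*,1-e^{-s})\big).$$
Let $s^*=-\log(1-y^*)$. She attains equality for all $s$ by following the strategy of Step 2 until round $\lceil\theta s^*\rceil$ and then rejecting everything. The limit of her best responses must therefore attain equality too.

This forces $Y(s)=y^*$ for all $s\ge s^*$, so $x=0$ almost everywhere on $(s^*,\infty)$. Her expected number of rejections divided by $\theta$ thus tends to infinity. By Lemma 6, so does the regret divided by $\theta$, a contradiction. ∎
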